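\documentclass[12pt,letterpaper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title{Finite-Sample Trend Testing under Monotone Markov Dependence, with a Sharp Threshold at Order $2\log_2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much serial dependence a test for trend can allow while keeping both finite-sample Type 1 error control and the power of the Mann-Kendall test. The null hypothesis is that the $n$ observations form a time-homogeneous, stochastically monotone Markov chain of order $r$. No stationarity, mixing, smoothness or moment condition is imposed. For fixed $r$, we give a simple randomization test of level $\alpha$ at every sample size. Under summable $\beta$-mixing and nondegeneracy conditions, it is asymptotically equivalent to the studentized Mann-Kendall test of Romano and Tirlea. We then find the limit on $r$. If $r-2\log_2 n\to-\infty$, there is a rank test of finite-sample level $\alpha$ which retains this equivalence at i.i.d.\ continuous data, at every fixed-order monotone chain satisfying those conditions, and at all alternatives contiguous to these. If $r-2\log_2 n\to+\infty$, no level $\alpha$ test has limiting power above $\alpha$ against a trend of size $O(1/\log n)$ in i.i.d.\ noise with a bounded density.
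\end{abstract}

\section{Introduction}

Whether a record drifts upward or merely wanders is among the first questions asked of a time series. The test of \cite{mann} addresses it through the statistic
$$
U_n=\binom n2^{-1}\sum_{i<j}\sgn(X_j-X_i),
$$
and its level is guaranteed at every sample size when the $X_i$ are i.i.d. \cite{rt} showed that the test fails for dependent data, and repaired it by studentization. Their permutation test remains exact for i.i.d.\ data and is asymptotically valid for stationary, absolutely regular sequences under the conditions recalled below.

For dependent data, this guarantee is a limit taken at one fixed process. It says nothing about a given record whose persistence is unknown. Table 5.3 of \cite{rt} reports a rejection probability of $0.104$, at nominal level $0.05$ and $n=50$, for a positively correlated autoregression. Example \ref{ex.size} below shows that the worst case over stationary mixing chains is $1$ for all large $n$.

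We ask how far the finite-sample guarantee itself can be extended before power has to be given up. Since it is positive dependence that typically imitates a trend, we consider the hypothesis
$$
H_r:\ X_1,\dots,X_n \text{ is a time-homogeneous monotone Markov chain of order } r.
$$
Here ``monotone'' means that raising any of the last $r$ observations makes the next one stochastically larger. The transition law and the initial law are otherwise arbitrary. There are three results.

\begin{enumerate}
\item For each $r$, a randomization test based on ranks has level $\alpha$ under $H_r$ in finite samples (Theorem \ref{thm.valid}). For fixed $r$, under the assumptions of \cite{rt} and a recurrence condition that is automatic for monotone chains, it has the same local power as their test (Theorem \ref{thm.equiv}).
\item If $n^22^{-r}\to\infty$, finite-sample level $\alpha$ under $H_r$ can still be had with no loss of local power. This holds at every fixed-order monotone chain satisfying those assumptions, including i.i.d.\ sequences (Theorem \ref{thm.below}).
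\item If $n^22^{-r}\to0$, every level $\alpha$ test of $H_r$ is asymptotically powerless against trends of size $O(1/\log n)$ in i.i.d.\ noise with a bounded density (Theorem \ref{thm.above}).
\end{enumerate}

Thus the attainable local power drops from at least that of the Mann-Kendall test to $\alpha$ within a window of bounded width around $r=2\log_2n$.

Earlier finite-sample procedures use other kinds of structure. \cite{dufour} treats regression with Gaussian $AR(1)$ errors, \cite{dt} treat autoregressive models by conditioning on part of the sample, and \cite{bm} condition on the transition counts of a finite-state chain. \cite{cfp} give an outlier test for reversible chains that needs no mixing. \cite{pp} study size control for autocorrelation robust trend tests and find that many tests in use are badly distorted. Sign changes of block statistics are justified asymptotically by \cite{crs}. We know of no earlier finite-sample trend test for the nonparametric hypothesis $H_r$.

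The closest method is that of \cite{hore}, who test conditional independence under stochastic monotonicity by swapping responses within ordered pairs. We use their observation that a sign-change $p$-value is monotone in the paired differences. Their observations are independent, and their argument conditions on the variables that order the pairs. Here the ordering variables are states of the chain, which depend on earlier responses, so we use stopping times and martingales instead. Our pairing and weights are those of \cite{cs}. The number $2\log_2n$ comes from a count of comparable pairs, of a kind familiar from random orders \citep{winkler} and sequence matching \citep{aw}. The impossibility proof approximates the alternative by a mixture of null laws, a standard device used for example by \cite{sp}.

Section \ref{sec.null} defines the null hypothesis. Section \ref{sec.fixed} treats fixed order and Section \ref{sec.grow} growing order. The longer proofs are in the appendix.

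Mixing enters only when we compare our tests with that of \cite{rt}, whose setting we now recall. Let $\beta(k)$ be the largest total variation distance, over $t$, between the joint law of $(X_i)_{i\le t}$ and $(X_i)_{i\ge t+k}$ and the product of their laws.

\begin{defn}
A sequence satisfies \emph{condition (A)} if it is strictly stationary with continuous marginal distribution $F$, has no ties almost surely, has $\sum_k\beta(k)<\infty$, and, with $V_i=2F(X_i)-1$,
$$
\omega^2=\var(V_1)+2\sum_{k\ge1}\cov(V_1,V_{1+k})>0.
$$
\end{defn}

Put $Z_n=\sqrt{3n}\,U_n/(2\omega)$, and fix $\alpha\in(0,1)$. Call two sequences of tests \emph{equivalent} if they make the same decision with probability tending to one. By Theorems 3.2--3.4 of \cite{rt}, under (A) we have $Z_n\overset d\to N(0,1)$, and their one-sided studentized permutation test is equivalent to rejecting when $Z_n>z_{1-\alpha}$. Equivalence is inherited by every contiguous sequence of alternatives, so it implies equal local power.

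\section{Defining the null hypothesis}\label{sec.null}

Vectors are ordered coordinatewise. We call $C_t=(X_{t-r+1},\dots,X_t)$ the \emph{state} at time $t$.

\begin{defn}
A sequence is a \emph{monotone chain of order $r$} if there is a Markov kernel $K$ from $\rr^r$ to $\rr$ such that $K(x,(y,\infty))$ is nondecreasing in $x$ for every $y$, and
$$
\pp(X_{t+1}\in\cdot\mid X_1,\dots,X_t)=K(C_t,\cdot),\qquad t\ge r.
$$
The law of $C_r$ is arbitrary. Let $\cM_r$ be the set of resulting laws of $(X_1,\dots,X_n)$.
\end{defn}

Note that $\cM_r\subset\cM_{r+1}$. We use the standard coupling of such chains \citep{daley,kko}. If $Q(x,\cdot)$ is the quantile function of $K(x,\cdot)$, then $Q$ is nondecreasing in both arguments, and the chain may be realized as
\begin{equation}\label{eq.rep}
X_{t+1}=Q(C_t,\xi_{t+1}),
\end{equation}
with i.i.d.\ uniform $\xi_t$ independent of $C_r$. Raising the starting state or the $\xi_t$ raises the whole subsequent path.

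\begin{example}(Members of the null) The class $\cM_r$ contains all i.i.d.\ sequences. It contains every recursion $X_{t+1}=g(C_t,\epsilon_{t+1})$ with i.i.d.\ innovations and $g$ nondecreasing in its first argument. In particular, it contains all autoregressions of order at most $r$ with nonnegative coefficients, whatever the innovation law and with unit roots allowed, as well as the storage models $X_{t+1}=\min\{(X_t+\epsilon_{t+1})_+,c\}$. Since our tests use only ranks, their guarantees also cover strictly increasing transformations of these processes.
\end{example}

\begin{example}\label{ex.size}(The studentized test has size one) We adapt Example 2.2 of \cite{rt}. Let $X_{t+1}=\max(X_t,0)+1$ with probability $1-\epsilon$, and otherwise draw $X_{t+1}$ uniformly from $(0,1)$. The stationary version belongs to $\cM_1$, is geometrically $\beta$-mixing and has no ties. With probability at least $(1-\epsilon)^n$ the sample is increasing, so that $U_n=1$. The variance estimate of \cite{rt} is at most $4/9+8b_n/3$, where $b_n=o(\sqrt n)$ is their bandwidth, and their critical value converges. Hence, for all large $n$, their test rejects every increasing sample. Letting $\epsilon\to0$ with $n$ fixed drives its rejection probability to $1$.
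\end{example}

A random vector is \emph{associated} if any two bounded nondecreasing functions of it have nonnegative covariance. Independent variables are associated, and association is preserved by nondecreasing maps and by joining independent vectors \citep{epw}.

\begin{lem}\label{lem.assoc}
Let $X$ and $X'$ be independent copies of a stationary monotone chain of finite order with $\beta(k)\to0$. For every $d$, the vector $(X_1,\dots,X_d)$ is associated, and $\pp(X_i\ge X_i'\text{ for all }i\le d)\ge2^{-d}$.
\end{lem}

\begin{proof}
Let $f_t$ and $g_t$ be fixed bounded nondecreasing functions evaluated at $(X_{t+1},\dots,X_{t+d})$, and let $C$ be the initial state. By (\ref{eq.rep}), $\ee[f_tg_t\mid C]\ge\ee[f_t\mid C]\,\ee[g_t\mid C]$. By mixing, the two factors converge in $L^1$ to their means as $t\to\infty$, which proves association. The events $\{X_i\ge X_i'\}$ are increasing in the associated vector $(X_i,-X_i')_{i\le d}$, and each has probability at least $1/2$.
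\end{proof}

\section{Testing for trend at a fixed order}\label{sec.fixed}

\subsection{The randomization test}

We compare early blocks that start from a high state with late blocks that start from a low state. Under $H_r$, this choice can only work against an apparent upward trend.

Choose integers $b\ge r$ and $q\ge1$ such that $m=\lfloor(n-b)/(2q)\rfloor-b\ge1$. For $1\le j\le q$, put
\begin{equation}\label{eq.weights}
j'=2q+1-j,\qquad w_j=(2q+1-2j)\sqrt{\frac{3}{2q(4q^2-1)}}.
\end{equation}
Then $\sum_jw_j^2=1/2$ and $\max_jw_j=O(q^{-1/2})$.

\begin{defn}\label{def.test}
Let $\hat c$ be the $\lceil b/2\rceil$-th smallest of $X_1,\dots,X_b$. With $t_j=b+(j-1)(b+m)$, let cell $j$ consist of the times $t_j+1,\dots,t_{j+1}$, for $1\le j\le2q$. Let $\tau_j$ be the first $t\in\{t_j+1,\dots,t_j+b\}$ such that
$$
C_t\ge(\hat c,\dots,\hat c)\ \text{ if } j\le q,\qquad C_t\le(\hat c,\dots,\hat c)\ \text{ if } j>q.
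$$
If there is no such $t$, put $\tau_j=t_j+b$ and say that the cell is \emph{missed}. Define
$$
B_j=(X_{\tau_j+1},\dots,X_{\tau_j+m}),\qquad \psi(x,y)=m^{-2}\sum_{i,k\le m}\sgn(y_k-x_i).
$$
For $j\le q$, let $D_j=-1$ if cell $j$ or cell $j'$ is missed, and $D_j=\psi(B_j,B_{j'})$ otherwise. The test rejects when $\hat p_n\le\alpha$, where
$$
\hat p_n=p(D)=2^{-q}\,\#\Big\{s\in\{-1,1\}^q:\ \sum_js_jw_jD_j\ge\sum_jw_jD_j\Big\}.
$$
\end{defn}

\begin{thm}\label{thm.valid}
For all $n,r,b,q$ as above, and every law in $\cM_r$, we have $\pp(\hat p_n\le\alpha)\le\alpha$.
\end{thm}

\begin{proof}
Use (\ref{eq.rep}), and let $\cF_t=\sigma(C_r,\xi_{r+1},\dots,\xi_t)$. Let $B_j^*$ be the block generated from the state $(\hat c,\dots,\hat c)$ by $\xi_{\tau_j+1},\dots,\xi_{\tau_j+m}$. Since $\tau_j$ is a stopping time, these variables are i.i.d.\ uniform given $\cF_{\tau_j}$. The earlier blocks $B_1^*,\dots,B_{j-1}^*$ are $\cF_{\tau_j}$-measurable. Hence $B_1^*,\dots,B_{2q}^*$ are i.i.d.\ given $\cF_b$. As $\psi$ is antisymmetric, the variables $D_j^*=\psi(B_j^*,B_{j'}^*)$ are conditionally independent and symmetric. Their law is therefore invariant under sign changes, so $\pp(p(D^*)\le\alpha)\le\alpha$.

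If neither cell $j$ nor cell $j'$ is missed, then $B_j\ge B_j^*$ and $B_{j'}\le B_{j'}^*$, whence $D_j\le D_j^*$. Otherwise $D_j=-1\le D_j^*$. A sign vector $s$ is counted in $p(d)$ exactly when $\sum_{j:s_j=-1}w_jd_j\le0$, so $p$ is nonincreasing. Thus $\hat p_n\ge p(D^*)$.
\end{proof}

\begin{rem}
The test also controls directional error. Suppose the transition at time $t$ uses a monotone kernel $K_t$, and $K_t(x,\cdot)$ is stochastically nonincreasing in $t$ for each $x$. Generating every $B_j^*$ with the kernel in force at time $t_{q+1}$ leaves the proof unchanged.
\end{rem}

\begin{rem}
Suppose $X_i=\theta i+\epsilon_i$, where the law of the errors lies in $\cM_r$. The set of $\theta_0$ for which the test does not reject when applied to $X_i-\theta_0i$ covers $\theta$ with probability at least $1-\alpha$.
\end{rem}

\subsection{Asymptotic behavior of the test}

The choice of starting states biases the statistic downward. The next theorem shows that this bias has no first-order effect. The sequence in it need be neither Markov nor monotone.

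\begin{thm}\label{thm.equiv}
Fix $r$. Suppose that (A) holds and that
\begin{equation}\label{eq.rec}
\pp(V_1>0,\dots,V_r>0)>0,\qquad\pp(V_1<0,\dots,V_r<0)>0.
\end{equation}
If $q\to\infty$, $q=o(b)$ and $qb=o(\sqrt n)$, then
$$
\hat p_n=1-\Phi(Z_n)+o_p(1).
$$
In particular, the rejection probability tends to $\alpha$. The test is equivalent to the studentized Mann-Kendall test under this law and under all alternatives contiguous to it.
\end{thm}

\begin{rem}
Condition (\ref{eq.rec}) always holds for $r=1$. It also holds if $(X_1,\dots,X_r)$ has a positive density. By Lemma \ref{lem.assoc}, it holds for every monotone chain satisfying (A).
\end{rem}

\section{Tests at a growing order}\label{sec.grow}

We now let $r=r_n$. Monotonicity restricts the kernel only at states that can be compared. In i.i.d.\ continuous data, the expected number of comparable pairs of nonoverlapping states is about $n^22^{-r}$. We show that this number decides the problem.

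\subsection{Orders above the threshold}

\begin{thm}\label{thm.above}
Suppose $n^22^{-r_n}\to0$. Let $Q_n$ be the law of $(\epsilon_i+\mu_{n,i})_{i\le n}$, where the $\epsilon_i$ are i.i.d.\ with a bounded density $f$, and $\max_i\mu_{n,i}-\min_i\mu_{n,i}=O(1/\log n)$. Let $\phi_n$ be possibly randomized tests. Then $\limsup_n\ee_{Q_n}\phi_n\le\alpha$ in each of the following cases.
\begin{enumerate}
\item[(i)] Each $\phi_n$ has level $\alpha$ on $\cM_{r_n}$.
\item[(ii)] The trend is linear, $\mu_{n,i}=\theta_ni$, and each $\phi_n$ is unchanged by adding a constant to the data and has level $\alpha$ on the stationary chains in $\cM_{r_n}$.
\end{enumerate}
\end{thm}

\begin{proof}
The classes are nested, so we may assume $r\le\lceil3\log_2n\rceil$. Let $N=Mn$, where $M=1$ in case (i) and $M\ge2$ is a fixed integer in case (ii). Draw $x_i=\epsilon_i+\mu_{n,i}$ for $i\le N$, continuing the line in case (ii). Extend $x$ periodically, and let $c_1,\dots,c_N$ be its states. Let $\eta$ be $\|f\|_\infty$ times the range of the $N$ means, so that $\eta\to0$ and $\eta r=O(1)$. For distinct $i,j,k\le N$,
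$$
\pp(x_i\le x_j)\le\tfrac12+\eta,\qquad\pp(x_i\le x_j\le x_k)\le\tfrac16+2\eta.
$$

We first show that, with probability tending to one, no two of the states are comparable. If $c_s$ and $c_t$ share no observation, then $\pp(c_s\le c_t)\le2^{-r}e^{2\eta r}$. There are at most $2Nr$ other ordered pairs $s\ne t$. For such a pair and large $n$, the $r$ inequalities form disjoint directed paths. Delete every third edge of each path. The remaining pieces are independent. Each has either two edges, accounting for at most three original edges, or one edge, accounting for one. Since $1/6<0.6^3$ and $1/2<0.6$, we get $\pp(c_s\le c_t)\le0.6^r$ for large $n$. The probability of a comparable pair is thus at most
$$
N^22^{-r}e^{2\eta r}+2N2^{-r/2}\,r\,(0.6\sqrt2)^r\to0.
$$

When there is no comparable pair, define
$$
g(y)=\max\{x_{t+1}:c_t\le y\},
$$
with $g(y)=\min_ix_i$ if the set is empty. Then $g$ is nondecreasing and $g(c_t)=x_{t+1}$. So the recursion $X_{t+1}=g(C_t)$ is a monotone chain of order $r$ which reproduces $x$ when started at $c_r$. In case (i) this forces $\phi_n(x_1,\dots,x_n)\le\alpha$, and the claim follows.

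In case (ii), start the chain at a uniformly chosen $c_t$. It is then stationary, so
$$
N^{-1}\sum_{t=0}^{N-1}\phi_n(x_{t+1},\dots,x_{t+n})\le\alpha.
$$
For $t\le N-n$, the window is a sample from $Q_n$ plus the constant $\theta_nt$. Taking expectations gives $(1-1/M)\,\ee_{Q_n}\phi_n\le\alpha+o(1)$. Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{rem}
Without monotonicity, the same argument applies already at order one, because the $x_i$ are distinct. The stationary chains used in (ii) are periodic. We do not claim the bound for tests required to hold their level only at stationary mixing chains.
\end{rem}

\subsection{Orders below the threshold}

\begin{thm}\label{thm.below}
Suppose $n^22^{-r_n}\to\infty$. There are rank tests $\phi_n$, depending only on $n$, $r_n$ and $\alpha$, with the following properties.
\begin{enumerate}
\item[(i)] For every $n$ and every law in $\cM_{r_n}$, $\ee\phi_n\le\alpha$.
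\item[(ii)] For every sequence satisfying (A), $\limsup_n\ee\phi_n\le\alpha$.
\item[(iii)] For every monotone chain of fixed order satisfying (A), $\phi_n$ is equivalent to the studentized Mann-Kendall test under this law and under all alternatives contiguous to it.
\end{enumerate}
\end{thm}

The test of Section \ref{sec.fixed} cannot achieve this, since the longest run above the median in i.i.d.\ data has length only about $\log_2n$. We must use comparable states that are identified after both have been seen, and the time of the earlier one is then not a stopping time. We handle this by taking the least favorable block sum over a range of starting times, and by requiring comparable states throughout that range. The sign symmetry is lost, and a penalty which fixes the quadratic variation takes its place.

We redefine the block parameters as
\begin{gather*}
q=\big\lfloor\min\{(n^22^{-r})^{1/13},\log n\}\big\rfloor,\qquad L=\log q,\qquad k=\lfloor\sqrt q\rfloor,\\
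a=\lfloor n/(2q+k+1)\rfloor,\qquad\ell=\lfloor a/q^4\rfloor,\qquad m=a-(q^2+1)\ell,
\end{gather*}
and keep the notation (\ref{eq.weights}). Note that $q\to\infty$. For the finitely many $n$ with $q<3$ or $\ell<r$, the test never rejects.

Cut the sample into consecutive cells of length $a$, numbered $-k,\dots,2q$. In each cell, skip the first $\ell$ times, and call the next $q^2\ell$ times the \emph{head}. Divide the head into $q^2$ consecutive \emph{windows} of length $\ell$.

\begin{defn}
Let $\hat F$ be the empirical distribution function of cell $-k$. For $t$ in the head of a later cell, let
$$
\tilde S(t)=m^{-1/2}\sum_{i=1}^m\big(2\hat F(X_{t+i})-1\big),\qquad S(t)=\max\{-L,\min(\tilde S(t),L)\}.
$$
Let $S_j$ be the value of $S$ at the first time in the head of cell $j$. Let $\hat v$ be the larger of $1/L$ and the sample variance of $S_{1-k},\dots,S_0$. Let $Y_j$ be the maximum of $S(t)$ over the head of cell $j$ if $1\le j\le q$, and the minimum if $j>q$. Put
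$$
\Theta(d)=\sum_{j\le q}w_jd_j-L\Big|\sum_{j\le q}w_j^2d_j^2-\hat v\Big|,\qquad T_n=\hat v^{-1/2}\,\Theta\big((Y_{j'}-Y_j)_{j\le q}\big).
$$
Finally, let $E_n$ be the event that, for every $1\le j\le q$ and every $i\le q^2$, there are a time $s$ in window $i$ of cell $j$ and a time $t$ in window $i$ of cell $j'$ with $C_s\ge C_t$.
\end{defn}

Both $T_n$ and $E_n$ depend only on ranks. The following lemmas assume $n^22^{-r_n}\to\infty$ and are proved in the appendix.

\begin{lem}\label{lem.null}
For every $z$, $\ \limsup_n\sup_{\cM_{r_n}}\pp(E_n\cap\{T_n>z\})\le1-\Phi(z)$.
\end{lem}

\begin{lem}\label{lem.T}
Under (A), $T_n=Z_n+o_p(1)$.
\end{lem}

\begin{lem}\label{lem.match}
For a monotone chain of fixed order satisfying (A), $\pp(E_n)\to1$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm.below}]
Let
$$
\kappa_n=\inf\Big\{z\ge z_{1-\alpha}:\ \sup_{\cM_{r_n}}\pp(E_n\cap\{T_n>z\})\le\alpha\Big\},
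$$
and reject on $E_n\cap\{T_n>\kappa_n\}$. Letting $z\downarrow\kappa_n$ under each fixed law proves (i). Lemma \ref{lem.null} gives $\kappa_n\to z_{1-\alpha}$. Then (ii) follows from Lemma \ref{lem.T}, and (iii) from Lemmas \ref{lem.T} and \ref{lem.match}.
\end{proof}

\begin{example}(Gaussian white noise) Let $X_i=\epsilon_i+\delta i/n^{3/2}$, with i.i.d.\ standard Gaussian errors and $\delta>0$. These laws are contiguous to the case $\delta=0$. Since $\ee[\epsilon_1(2\Phi(\epsilon_1)-1)]=\pi^{-1/2}$, the expansion (\ref{eq.lin}) and Le Cam's third lemma give $Z_n\overset d\to N(\delta/(2\sqrt\pi),1)$. If $r_n-2\log_2n\to-\infty$, the power of $\phi_n$ therefore tends to
$$
1-\Phi\Big(z_{1-\alpha}-\frac{\delta}{2\sqrt\pi}\Big),
$$
which is that of the classical Mann-Kendall test. If $r_n-2\log_2n\to+\infty$, no level $\alpha$ test of $H_{r_n}$ has limiting power above $\alpha$, however large $\delta$ is.
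\end{example}

\section{Conclusions}

Finite-sample error control in trend testing does not require exchangeability, a parametric model or a bound on the mixing rate. It extends to all monotone Markov chains of order $r$ with no loss of local power at monotone noise satisfying (A), provided $n^22^{-r}\to\infty$. When $n^22^{-r}\to0$, all local power is lost, even at Gaussian white noise.

The two tests serve different purposes. That of Section \ref{sec.fixed} has an explicit randomization $p$-value, though it may be conservative in small samples, and we have not studied it by simulation. That of Section \ref{sec.grow} is meant to locate the threshold. Its critical value is defined by a supremum over the null, of which we determine only the limit. Processes outside $\cM_r$, such as autoregressions with negative coefficients, receive only the asymptotic guarantees stated above.

\appendix
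\section{Proofs}

\subsection{Preliminaries}

We use three standard facts about sequences satisfying (A). Constants $C$ may depend on the sequence.

\begin{enumerate}
\item[(F1)] For bounded $g$, $\var\sum_ia_ig(X_i)\le C\|g\|_\infty^2\sum_ia_i^2$. Moreover, by Theorem 3.1 of \cite{rio},
$$
\ee\max_{t\le N}\Big(\sum_{i\le t}\big(g(X_i)-\ee g(X_i)\big)\Big)^2\le C\|g\|_\infty^2N.
$$
\item[(F2)] The sums $m^{-1/2}\sum_{i\le m}V_i$ converge in law to $N(0,\omega^2)$, and their variances converge to $\omega^2$ \citep{ibragimov}. Their squares are therefore uniformly integrable.
\item[(F3)] The joint law of $N$ stretches separated by gaps of at least $d$ is within $N\beta(d)$ of the product law in total variation. Also $d\beta(d)\to0$.
\end{enumerate}

Write
$$
\sgn(y-x)=(2F(y)-1)-(2F(x)-1)+h(x,y).
$$
Then $|h|\le3$, and $h$ integrates to zero against $F$ in either argument. The following bound is of the type given by \cite{yoshihara}. Uniformly over $|a_{ij}|\le1$,
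\begin{equation}\label{eq.degen}
\ee\Big(\sum_{i,j\le N}a_{ij}h(X_i,X_j)\Big)^2=o(N^3).
\end{equation}
To see this, expand the square and sort the four indices of each term. Let $d$ be the larger of the first and last gaps. If $d\ge1$, replacing the corresponding extreme variable by an independent copy makes the expectation zero. Each term is thus at most $C\beta(d)$ in absolute value, where $\beta(0)=1$. There are $O(N^2(d+1))$ terms for each $d$, and $\sum_{d\le N}(d+1)\beta(d)=o(N)$. The argument applies equally to two independent stretches placed end to end.

By (\ref{eq.degen}), (F1) and the identity $\sum_{i<j}(V_j-V_i)=\sum_i(2i-n-1)V_i$, we recover the linearization of \cite{rt},
\begin{equation}\label{eq.lin}
\omega Z_n=\sqrt{3/n}\,\sum_{i\le n}(2i/n-1)V_i+o_p(1).
\end{equation}

Now consider $2q$ consecutive cells of equal length, each containing a nonrandom block of $m$ times, where $q\to\infty$ and $2qm/n\to1$. Let $G_j$ be $m^{-1/2}$ times the sum of the $V_i$ over block $j$. Then
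\begin{equation}\label{eq.block}
\sum_{j\le q}w_j(G_{j'}-G_j)=\omega Z_n+o_p(1).
\end{equation}
Indeed, the coefficient of $V_i$ on the left is $\sqrt{3/n}\,(2i/n-1+o(1))$, uniformly over the blocks, and only $o(n)$ times lie outside them. So (\ref{eq.block}) follows from (\ref{eq.lin}) and (F1).

\subsection{Proof of Theorem \ref{thm.equiv}}

By rank invariance we may take $F$ uniform on $(0,1)$, so that $\hat c\to1/2$ in probability. By (\ref{eq.rec}), there is $\epsilon>0$ such that all coordinates of $C_t$ exceed $1/2+\epsilon$ with positive probability. The number of such $t$ among $b$ consecutive times has mean proportional to $b$ and variance $O(b)$. It therefore vanishes with probability $O(1/b)$. The same holds below $1/2-\epsilon$. Hence the probability that some cell is missed is $o(1)+O(q/b)\to0$.

Let $B_j^\circ$ consist of the last $m$ observations in cell $j$, and put $A_j=\sqrt m\,\psi(B_j^\circ,B_{j'}^\circ)$. The blocks $B_j$ and $B_j^\circ$ share all but at most $b$ observations. If no cell is missed, then $|\sqrt mD_j-A_j|\le4b/\sqrt m$. Since $m\sim n/(2q)$,
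\begin{equation}\label{eq.shift}
\sum_jw_j|\sqrt mD_j-A_j|=O(qb/\sqrt n)\to0.
\end{equation}
This bounds the change in the statistic under all sign vectors at once.

By (F3), since $q\beta(b)\to0$, we may treat the $B_j^\circ$ as independent when proving convergence in probability of functions of them. Then
$$
A_j=G_{j'}-G_j+R_j,
$$
where the $R_j$ are i.i.d.\ with mean zero, and $\ee R_j^2\to0$ by (\ref{eq.degen}). Thus $\sum_jw_jR_j\to0$ in probability. By (F2), the $A_j^2$ are uniformly integrable, with means tending to $2\omega^2$. They are i.i.d.\ for each $n$, and $\max_jw_j^2=O(1/q)$, so
$$
\sum_jw_j^2A_j^2\overset p\to\omega^2,\qquad\max_jw_j^2A_j^2\overset p\to0.
$$
By Lindeberg's theorem, the sign-change distribution function of $\sum_js_jw_jA_j$ converges uniformly, in probability, to that of $N(0,\omega^2)$. Under the original law, (\ref{eq.block}) gives $\sum_jw_jA_j=\omega Z_n+o_p(1)$. Together with (\ref{eq.shift}), this proves the theorem.\qed

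\subsection{Proof of Lemma \ref{lem.null}}

We first record the effect of the penalty.

\begin{lem}\label{lem.mart}
For each $n$, let $(\zeta_{n,j})_j$ be a finite martingale difference sequence with $|\zeta_{n,j}|\le\eta_n$, where $0<\eta_n\to0$. Put $W_n=\sum_j\zeta_{n,j}$ and $\Gamma_n=\sum_j\zeta_{n,j}^2$. If $\Lambda_n\to\infty$, then
$$
\limsup_n\pp(W_n-\Lambda_n|\Gamma_n-1|>z)\le1-\Phi(z).
$$
\end{lem}

\begin{proof}
Fix $\epsilon\in(0,1)$. If $|\Gamma_n-1|>\epsilon$, then $|\Gamma_n-1|\ge\epsilon(1+\Gamma_n)/3$. For large $n$, the event in question then implies $W_n-\Gamma_n>z+\epsilon\Lambda_n/3$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $\ee e^{W_n-\Gamma_n}\le1$. So this case has probability tending to zero.

For the other case, continue the sequence with independent fair steps $\pm\eta_n$. Stop it when the running sum of squares first exceeds $1+\epsilon$. The stopped sum has uniformly vanishing increments and sum of squares tending to $1+\epsilon$, so it converges in law to $N(0,1+\epsilon)$ \citep{mcleish}. On $\{|\Gamma_n-1|\le\epsilon\}$, it equals $W_n$ plus a conditionally centered term with conditional variance at most $2\epsilon+\eta_n^2$. By Chebyshev's inequality,
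$$
\limsup_n\pp(W_n>z,\ |\Gamma_n-1|\le\epsilon)\le1-\Phi\Big(\frac{z-\epsilon^{1/4}}{\sqrt{1+\epsilon}}\Big)+2\sqrt\epsilon.
$$
Let $\epsilon\to0$.
\end{proof}

For large $n$ we have $8L^2\max_jw_j\le1$. On $[-4L,4L]^q$, the slope of $\Theta$ in coordinate $j$ then lies between $0$ and $2w_j$. Hence, for $d$ and $\tilde d$ in this cube,
\begin{equation}\label{eq.mono}
\Theta(d)\le\Theta(\tilde d)+2\sum_jw_j(d_j-\tilde d_j)_+.
\end{equation}

Take an arbitrary sequence of laws in $\cM_{r_n}$, and let $\cF_t=\sigma(X_1,\dots,X_t)$. The function $\hat F$ is nondecreasing and is determined by the first cell. By (\ref{eq.rep}), for all $t$ in the heads of cells $1,\dots,2q$,
$$
\ee[S(t)\mid\cF_t]=g(C_t),
$$
where $g$ is nondecreasing and depends on $\hat F$ and the kernel, but not on $t$. Define the martingales $M_j(t)=\ee[Y_j\mid\cF_t]$. By the definition of $Y_j$, for $t$ in the head of cell $j$,
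\begin{equation}\label{eq.sandwich}
M_j(t)\ge g(C_t)\ \text{ if } j\le q,\qquad M_j(t)\le g(C_t)\ \text{ if } j>q.
\end{equation}
Almost surely these inequalities hold at all such times simultaneously. They may therefore be used at times selected from the whole sample.

Let $u_{ji}$ be the first time in window $i$ of cell $j$. Let $O_{ji}$ be the maximum of $|M_j(t)-M_j(u_{ji})|$ over that window, and put
$$
\bar M_j=q^{-2}\sum_iM_j(u_{ji}),\qquad\bar O_j=q^{-2}\sum_iO_{ji},\qquad e_j=Y_j-\bar M_j.
$$
Doob's inequality and the orthogonality of martingale increments give $\sum_i\ee O_{ji}^2\le4L^2$. Hence $\ee\bar O_j\le2L/q$. The variable $e_j$ is known at the end of cell $j$, has mean zero given the earlier cells, and satisfies $|e_j|\le2L$.

On $E_n$, let $s$ and $t$ be the matched times in window $i$ of cells $j$ and $j'$. By (\ref{eq.sandwich}),
$$
M_{j'}(t)\le g(C_t)\le g(C_s)\le M_j(s).
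$$
So $M_{j'}(u_{j'i})\le M_j(u_{ji})+O_{ji}+O_{j'i}$. Averaging over $i$ gives
$$
Y_{j'}-Y_j\le e_{j'}-e_j+\bar O_j+\bar O_{j'}.
$$
By (\ref{eq.mono}) and $\hat v\ge1/L$, we obtain on $E_n$ that
$$
T_n\le\hat v^{-1/2}\,\Theta\big((e_{j'}-e_j)_{j\le q}\big)+2\sqrt L\sum_jw_j(\bar O_j+\bar O_{j'}).
$$
The last term has expectation $O(L^{3/2}q^{-1/2})\to0$.

For $j\le q$, put $\zeta_j=-w_je_j/\sqrt{\hat v}$ and $\zeta_{j'}=w_je_{j'}/\sqrt{\hat v}$. As $\hat v$ is known before cell $1$, the sequence $\zeta_1,\dots,\zeta_{2q}$ consists of martingale differences bounded by $O(L^{3/2}q^{-1/2})$. The products $e_je_{j'}$ are orthogonal, as one sees by conditioning on the cells before the latest index involved. Hence $\sum_jw_j^2e_je_{j'}$ has $L^2$ norm $O(L^2q^{-1/2})$, which is negligible even after multiplication by $L\hat v^{-1/2}\le L^{3/2}$. Since $L\sqrt{\hat v}\ge\sqrt L$, we conclude that on $E_n$
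$$
T_n\le\sum_{j\le2q}\zeta_j-\sqrt L\,\Big|\sum_{j\le2q}\zeta_j^2-1\Big|+o_p(1).
$$
Lemma \ref{lem.mart} and the continuity of $\Phi$ give the bound along the chosen sequence of laws. That sequence was arbitrary, so the bound is uniform.\qed

\subsection{Proof of Lemma \ref{lem.T}}

Let $G_j$ be formed from the block used in $S_j$. By (\ref{eq.block}), it suffices to show that
\begin{equation}\label{eq.goal}
\hat v\overset p\to\omega^2,\qquad\Theta\big((Y_{j'}-Y_j)_j\big)-\sum_jw_j(G_{j'}-G_j)\overset p\to0.
\end{equation}
These quantities do not involve the first $\ell$ observations of any cell after the first. As $q\beta(\ell)\to0$, (F3) allows us to take the cells independent. We argue conditionally on $\hat F$, so that the $S_j$ are i.i.d.

The conditional mean of $\tilde S(t)$ is
$$
\nu=\sqrt m\int(2\hat F-1)\,dF=-\frac{\sqrt m}{a}\sum_{i\le a}V_i=O_p(1).
$$
Before truncation, $S_j$ equals $\nu+G_j+R_j$. Here $\ee[R_j^2\mid\hat F]\le C\|\hat F-F\|_\infty^2=o_p(1)$, by (F1) and the Glivenko--Cantelli theorem for ergodic sequences. Truncation changes this value by at most $(|G_j|+|\nu|-L)_++|R_j|$. By (F2), it follows that
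$$
\ee[(S_j-\nu-G_j)^2\mid\hat F]=o_p(1).
$$
Thus $v_n=\var(S_j\mid\hat F)\to\omega^2$ in probability. The differences $(S_{j'}-G_{j'})-(S_j-G_j)$ are conditionally i.i.d.\ and centered, with variance $o_p(1)$. Hence
$$
\sum_jw_j(S_{j'}-S_j)=\sum_jw_j(G_{j'}-G_j)+o_p(1).
$$
Since $|S_j|\le L$, Chebyshev's inequality gives
$$
\sum_jw_j^2(S_{j'}-S_j)^2=v_n+O_p(L^2q^{-1/2}),\qquad\hat v=v_n+O_p(L^2q^{-1/4}).
$$
So the penalty in $\Theta((S_{j'}-S_j)_j)$ is $o_p(1)$, and (\ref{eq.goal}) holds with $S_j$ in place of $Y_j$.

As $t$ moves through a head, $\tilde S(t)$ changes by $m^{-1/2}$ times the difference of two partial sums of equal length at most $q^2\ell$. Their means cancel, so (F1) gives
$$
\ee|Y_j-S_j|\le C\sqrt{q^2\ell/m}=O(1/q).
$$
By (\ref{eq.mono}), used in both directions, replacing $S_j$ by $Y_j$ changes $\Theta$ by $O_p(q^{-1/2})$.\qed

\subsection{Proof of Lemma \ref{lem.match}}

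Let the chain have order $r_0$. States $C_t$ still have length $r$. Let $X'$ be an independent copy of the chain, and let $s$ and $t$ each range over $N$ consecutive times. We claim that there is $c>0$, depending only on $r_0$, such that
\begin{equation}\label{eq.claim}
\pp(C_s\ge C_t'\text{ for some }s,t)\ge c\qquad\text{whenever }\lambda=N^22^{-r}\ge1.
\end{equation}

By stationarity we may take all the times to exceed $r+r_0$. Realize the two chains as in (\ref{eq.rep}), with innovations $\xi$ and $\xi'$. Let $A_{st}$ be the event that the $r_0$ observations of $X$ ending at time $s-r$ dominate those of $X'$ ending at time $t-r$. Let
$$
B_{st}=\{\xi_{s-i}\ge\xi'_{t-i}\text{ for }0\le i<r\}.
$$
These two events are independent, and by monotonicity their intersection implies $C_s\ge C_t'$. Let $W$ count the pairs $(s,t)$ for which both occur, and let $W_0\ge W$ count those for which $B_{st}$ occurs. Lemma \ref{lem.assoc} gives $\ee W\ge2^{-r_0}\lambda$.

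To bound $\ee W_0^2$, we sum $\pp(B_{st}\cap B_{s+d,\,t+e})$ over four cases. Regard each required inequality as an edge joining two innovations.
\begin{enumerate}
\item If $|d|,|e|\ge r$, the events are independent. These terms total at most $\lambda^2$.
\item If $d=e$ and $|d|<r$, the probability is $2^{-r-|d|}$. These terms total at most $3\lambda$.
\item Suppose exactly one of $|d|,|e|$ is less than $r$. Each component of the graph is a single edge, of probability $1/2$, or a star with two edges, of probability $1/3$. The probability is thus at most $3^{-r}$. Since $N\ge2^{r/2}$, these terms total at most
$$
4rN^33^{-r}\le4r\Big(\frac{4}{3\sqrt2}\Big)^r\lambda^2.
$$
\item Suppose $d\ne e$ and $|d|,|e|<r$. Each vertex meets at most one edge from each event. Following an edge of one event and then an edge of the other always shifts the index by the same nonzero amount, so there are no cycles. The components are paths of alternating inequalities. A path with $j$ edges has probability $\langle1,J_1\cdots J_j1\rangle$, where each $J_i$ is the operator $f\mapsto\int_0^{\cdot}f$ on $L^2[0,1]$ or its adjoint. This operator has norm $2/\pi$. So these terms total at most
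$$
4r^2N^2(2/\pi)^{2r}=4r^2(8/\pi^2)^r\lambda.
$$
\end{enumerate}
Since $4<3\sqrt2$, $8<\pi^2$ and $\lambda\ge1$, we have $\ee W_0^2\le C_0\lambda^2$ for an absolute constant $C_0$. By the Cauchy--Schwarz inequality,
$$
\pp(W>0)\ge(\ee W)^2/\ee W_0^2\ge4^{-r_0}/C_0,
$$
which proves (\ref{eq.claim}).

Now take $N=\lfloor\ell/(3q)\rfloor\sim n/(6q^6)$. For large $n$ we have $r\le N$. We also have $N^22^{-r}\ge1$, because $n^22^{-r}\ge q^{13}$. Consider one of the $q^3$ pairs of windows in the definition of $E_n$. In each of the two windows, choose $q$ intervals of length $N$ whose first times are $3N$ apart, and pair them in order. The states in these intervals use $2q$ stretches of observations separated by gaps of at least $N$. By (F3) and (\ref{eq.claim}), the two windows fail to contain the required pair of states with probability at most $(1-c)^q+2q\beta(N)$. Since $q\to\infty$, $q\le\log n$ and $N\beta(N)\to0$,
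$$
1-\pp(E_n)\le q^3(1-c)^q+2q^4\beta(N)\to0.
$$
This proves the lemma.\qed

\end{document}
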